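# The Exact Order of the Minimax Error in the Existence Problem, and the Training Length That Preserves It

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the existence problem of Liu, Liang and Cui: deciding whether $n$ samples come from a distribution $p$, or from a distribution at Chernoff information at least $\alpha$ from $p$. Their test has error exponent $\alpha$, and keeps it when $p$ is learned from $\bar n$ training samples with $\bar n/n\to\infty$. We determine how far these results can be improved. For a known full-support $p$ on $k\ge3$ letters, and all but finitely many $\alpha<\log(1/p_{\min})$, the minimax error probability has order
$$n^{-1/2}\left[(n/\log n)^{(k-2)/2}(\log\log n)^{-z/2}\right]^{s^*}e^{-n\alpha},$$
where $s^*\in(0,1)$ and the integer $z$ are explicit. The original test loses a power of $n$, and no change of its threshold repairs it. For an unknown $p$ in a compact subset of $\{p_{\min}>1-e^{-\alpha}\}$ with nonempty interior, and $\bar n/n\to\infty$, learning costs a factor $\exp\Theta(n^2/\bar n)$ in the worst case, and we find the sharp constant in the exponent. On such a set, the known-distribution order is attainable uniformly if and only if $\bar n=\Omega(n^2)$.

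## I. INTRODUCTION

We consider a detector that holds a profile of normal behavior and must decide whether a new data stream fits it. Liu, Liang and Cui [1] call this the *existence problem*. The profile is either a known distribution or a training sequence drawn from it. A stream that does not fit is assumed to come from a distribution at Chernoff information at least $\alpha$ from the profile. Performance is measured by the larger of the two error probabilities.

The test of [1] compares a KL divergence with $\alpha$. It attains the optimal error exponent when the profile is known, and also when the training sequence is much longer than the testing sequence. In these regimes any improvement must come from the factor in front of $e^{-n\alpha}$.

That factor is unusual because of the way the hypotheses are separated. Every alternative at Chernoff information exactly $\alpha$ has the same exponent. There is thus a continuum of equally hard alternatives, and a test must guard against all of them at once. This paper finds the cost of doing so, and the additional cost of learning the profile.

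### A. Contributions

For a known full-support distribution on $k\ge3$ letters and all but finitely many admissible $\alpha$, we determine the minimax error probability up to a constant factor (Theorem 1). The power of $n$ depends on $p$ and $\alpha$. It is accompanied by a power of $\log n$ and, in some cases, a power of $\log\log n$. The optimal order is attained by a KL test whose threshold depends on the observed type. The test of [1] is worse by a power of $n$, and every KL test with a data-independent threshold is worse by at least a power of $\log n$ (Theorem 2).

For an unknown distribution with $p_{\min}>1-e^{-\alpha}$ and $\bar n/n\to\infty$, we give matching upper and lower bounds on the logarithm of the additional loss (Theorem 3). In this range, superlinear training preserves the exponent, but preserving the order of the error probability uniformly requires quadratic training (Corollary 2).

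### B. Related Work

For one known distribution, the test of [1] is Hoeffding's test [2]. Refined large deviation results give the prefactor $n^{-1/2}$ for the likelihood ratio test [3], and $n^{(k-3)/2}$ for Hoeffding's test under the nominal distribution [4], [5]. These results evaluate given tests. They do not determine the best test against a continuum of alternatives.

The closest work is by Boroumand and Guillén i Fàbregas [6]. They consider a known nominal distribution and training data from a fixed alternative, and show that linear training recovers the prefactor $n^{-1/2}$. Here the alternative is adversarial and the training data come from the nominal distribution, and both answers change. The same authors studied the sensitivity of error exponents to mismatch [7]. A related first-order expansion underlies the $\chi^2$ term in Theorem 3.

Bell and Kochman [8] quantify the cost of universality and the value of training for Gaussian and locally asymptotically normal models. In their Gaussian problem, rotational symmetry makes a spherical test minimax. Our problem lacks this symmetry, which is the source of the logarithmic factors. Second-order results at a fixed error level appear in [9] and [10].

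Error exponents with training data go back to Gutman [11]. Recent results include exponents for convex composite classes [12], and the symmetric-error exponent of two-sample testing at a fixed alternative [13]. Measuring a universal test against a benchmark for each source follows Feder and Merhav [14]. We know of no earlier determination of the minimax order, or of the training threshold, for the existence problem.

### C. Organization

Section II formulates the problem. Section III states and proves the main results, Section IV gives two examples, and Section V concludes. The lemmas are proved in the appendices.

## II. PROBLEM FORMULATION

Let $\mathcal Y$ be an alphabet of size $k\ge3$, and let $p$ be a distribution on $\mathcal Y$ with smallest mass $p_{\min}>0$. Logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. We write $D$ for the KL divergence, $\chi^2(q\|p)=\sum_x(q_x-p_x)^2/p_x$, and
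$$C(d,p)=\sup_{0<\lambda<1}-\log\sum_x p_x^{1-\lambda}d_x^{\lambda}.$$
A testing sequence $\boldsymbol y$ of $n$ i.i.d. samples has empirical distribution (type) $\gamma(\boldsymbol y)$. The hypotheses are
$$H_1:\ \boldsymbol y\sim p^n,\qquad H_0:\ \boldsymbol y\sim d^n\text{ for some }d\text{ with }C(d,p)\ge\alpha .$$
A test $\delta\in\{0,1\}$, possibly randomized, has maximum error probability
$$P_e(\delta;p)=\max\Big\{P_p(\delta=0),\ \sup_{d:\,C(d,p)\ge\alpha}P_d(\delta=1)\Big\}.$$
For known $p$, the minimax error is $P_n^*(p)=\inf_\delta P_e(\delta;p)$. For unknown $p$, the test also sees an independent training sequence $\boldsymbol t\sim p^{\bar n}$ under both hypotheses. This is the model of [1] with one profile. Corollary 1 treats several known profiles.

We call $(p,\alpha)$ *regular* if $0<\alpha<\log(1/p_{\min})$ and $e^{-\alpha}\ne p(F)$ for every $F\subseteq\mathcal Y$. For $\alpha>\log(1/p_{\min})$ there are no alternatives, so regularity excludes only finitely many nontrivial values of $\alpha$. We also put
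$$\mathcal P=\{p:\ p_{\min}>1-e^{-\alpha}\}.$$
Every $p\in\mathcal P$ is regular. Moreover, for $p\in\mathcal P$ every $q$ with $D(q\|p)\le\alpha$ has full support.

The letters $c$ and $K$ denote positive constants that do not depend on $n$ or on the test, and that may change from line to line. We write $\asymp$ for equality up to such constants. All bounds are for sufficiently large $n$.

## III. MAIN RESULTS

### A. Known Distribution

We first attach an alternative to each point of the KL sphere
$$\mathcal S=\{q:D(q\|p)=\alpha\}.$$
Suppose that $q/p$ is not constant on the support of $q$. The function
$$f_q(\nu)=\log\sum_x q_x^{\nu}p_x^{1-\nu}-\nu D(q\|p)$$
is strictly convex, with $f_q(1)<0$ and $f_q'(1)=0$. It therefore has a unique root $\nu(q)>1$. Define
$$s(q)=1-\frac1{\nu(q)},\qquad d_q=q^{\nu(q)}p^{1-\nu(q)}e^{-\nu(q)D(q\|p)}. \tag{1}$$
For every other $q$, put $s(q)=1$. Note that $d_q$ is a distribution and that $q\propto p^{s(q)}d_q^{1-s(q)}$.

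For regular $(p,\alpha)$, choose $\xi_0>0$ so that $[\alpha-2\xi_0,\alpha+2\xi_0]$ contains none of the numbers $-\log p(F)$. Let
$$\mathcal B=\{q:|D(q\|p)-\alpha|\le\xi_0\},\qquad s^*=\max_{q\in\mathcal S}s(q).$$
We may decrease $\xi_0$ when needed.

**Lemma 1.** *Let $(p,\alpha)$ be regular and let $q\in\mathcal B$.*

*(a) We have $1+c\le\nu(q)\le K$, and $|s(v)-s(q)|\le K\|v-q\|^{1/2}$ for every distribution $v$. If $D(q\|p)=\alpha+\xi$ with $\xi\ge0$, then $s(q)\le s^*+K\sqrt\xi$.*

*(b) We have $C(d_q,p)=D(q\|p)$. Every $d$ with $|C(d,p)-\alpha|\le\xi_0$ equals $d_q$ for some $q\in\mathcal B$.*

*(c) If $\boldsymbol y$ has type $v$, supported in the support of $q$, then*
$$L_q:=\log\frac{d_q^n(\boldsymbol y)}{p^n(\boldsymbol y)}=n\nu(q)\big[D(v\|p)-D(q\|p)-D(v\|q)\big]. \tag{2}$$
*For every real $x$,*
$$P_{d_q}(L_q\le x)\le Kn^{-1/2}e^{-nD(q\|p)+s(q)x}. \tag{3}$$

*Proof.* See Appendix A. □

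Thus $q$ is the Chernoff point of the pair $(d_q,p)$, and $s(q)$ is the Chernoff weight on $p$. A *maximizer* will always mean a maximizer of $s$ on $\mathcal S$. Let $z$ be the smallest number of zero coordinates of a maximizer, and define
$$N_n=\Big(\frac n{\log n}\Big)^{\frac{k-2}2}(\log\log n)^{-\frac z2},\qquad T=\log N_n,\qquad \rho_n(p)=n^{-1/2}N_n^{s^*}e^{-n\alpha}.$$
We also write $g(q)=s^*-s(q)$. Our test is
$$\delta=0\iff nD(\gamma(\boldsymbol y)\|p)>n\alpha+\big(1-s(\gamma(\boldsymbol y))\big)T. \tag{4}$$

**Theorem 1.** *If $(p,\alpha)$ is regular, then $P_n^*(p)\asymp\rho_n(p)$, and test (4) attains this order.*

*Proof.* See Section III-D. □

Each alternative on the Chernoff sphere, taken alone, has exponent $\alpha$. Those with larger $s$ are more sensitive to a rise in the threshold, and only those with $s$ within $O(1/\log n)$ of $s^*$ determine the order. The number of these that $n$ samples can tell apart is of order $N_n$.

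The next result shows that the threshold in (4) must depend on the data.

**Theorem 2.** *Let $(p,\alpha)$ be regular and let $b_n$ be any real sequence. The test that decides $H_0$ if and only if $nD(\gamma(\boldsymbol y)\|p)>n\alpha+b_n$ satisfies*
$$P_e\ge c\,n^{-1/2}n^{(k-2)s^*/2}e^{-n\alpha}.$$
*For $b_n=0$, which is the test of [1], we have $P_e\ge c\,n^{(k-3)/2}e^{-n\alpha}$.*

*Proof.* See Section III-D. □

Since $0<s^*<1$, the test of [1] loses a factor of at least $n^{(k-2)(1-s^*)/2}$. Retuning its threshold still loses at least $(\log n)^{(k-2)s^*/2}$.

In [1] there may be $M$ profiles. Then $H_1$ says that the source is one of $p_1,\dots,p_M$, and $H_0$ says that it is at Chernoff information at least $\alpha$ from all of them.

**Corollary 1.** *Let $p_1,\dots,p_M$ be known, with each $(p_i,\alpha)$ regular. The minimax error is $O(\max_i\rho_n(p_i))$. Suppose also that $\rho_n(p_1)$ has the largest order, and that some maximizer $q^*$ for $p_1$, with $z$ zeros, has $C(d_{q^*},p_i)>\alpha$ for all $i\ne1$. Then the minimax error is $\asymp\rho_n(p_1)$.*

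*Proof.* Decide $H_1$ if any of the $M$ tests (4) does, and use the union bound. The converse of Theorem 1 uses only alternatives that converge to $d_{q^*}$. Since $C(\cdot,p_i)$ is lower semicontinuous, these belong to $H_0$ for large $n$. □

### B. Unknown Distribution

We now take $p\in\mathcal P$, so that $z=0$ and $T$ does not depend on $p$. Put
$$\kappa=\frac{n^2}{\bar n},\qquad V(q)=\frac{\nu(q)-1}{2}\,\chi^2(q\|p),\qquad \Xi_n(p)=\max_{q\in\mathcal S}\big\{\kappa V(q)-Tg(q)\big\}.$$
The function $V$ is positive and bounded on $\mathcal S$, and $g\ge0$ vanishes at the maximizers. Hence $\Xi_n(p)\asymp\kappa$.

For $u\in\mathcal P$ and $v\ne u$, let $v^\circ$ be the point on the ray from $u$ through $v$ at which $D(v^\circ\|u)=\alpha$. Let $\nu^\circ$ be $\nu(v^\circ)$ computed with $u$ in place of $p$, and set
$$\tau(v,u)=\frac T{\nu^\circ}+\frac\kappa2\,(2-\nu^\circ)\,\chi^2(v^\circ\|u).$$
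With $v=\gamma(\boldsymbol y)$ and $u=\gamma(\boldsymbol t)$, our test is
$$\delta=0\iff u\in\mathcal P,\quad v\ne u,\quad nD(v\|u)>n\alpha+\tau(v,u). \tag{5}$$

**Theorem 3.** *Let $\mathcal K\subset\mathcal P$ be compact with nonempty interior, and suppose that $\bar n/n\to\infty$. For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,K_\varepsilon>0$ such that the following hold for large $n$.*

*(a) Test (5) satisfies $P_e(\delta;p)\le K_\varepsilon\,\rho_n(p)\,e^{(1+\varepsilon)\Xi_n(p)}$ for all $p\in\mathcal K$.*

*(b) Every test satisfies $P_e(\delta;p)\ge c_\varepsilon\,\rho_n(p)\,e^{(1-\varepsilon)\Xi_n(p)}$ for some $p\in\mathcal K$.*

*Proof.* See Section III-D. □

The set $\mathcal K$ may be an arbitrarily small closed ball, so the lower bound holds locally around every point of $\mathcal P$.

**Corollary 2.** *Let $\mathcal K$ be as in Theorem 3, and let $\bar n$ be any function of $n$. There are tests with $\sup_{p\in\mathcal K}P_e(\delta;p)/\rho_n(p)=O(1)$ if and only if $\liminf\bar n/n^2>0$.*

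*Proof.* Sufficiency follows from Theorem 3(a). For necessity, increase $\bar n$ to $\max\{\bar n,\lceil n^{3/2}\rceil\}$, which can only help the test. If $\liminf\bar n/n^2=0$, then $\kappa\to\infty$ along a subsequence, and Theorem 3(b) applies. □

Theorem 3 also describes the range below the threshold. If $\bar n\sim n^2/(b\log n)$, the power of $n$ in the prefactor becomes
$$-\frac12+\max_{q\in\mathcal S}\Big\{\frac{k-2}2s(q)+bV(q)\Big\}.$$
If $\bar n=n^{2-a}$ with $0<a<1$, the loss is $\exp\Theta(n^a)$, although the error exponent is still $\alpha$.

### C. Computation of $s^*$ and $z$

Maximizing $s$ is a nonconvex problem, but it has only finitely many candidates.

**Lemma 2.** *Let $(p,\alpha)$ be regular. There are finitely many maximizers. For each maximizer $q^*$ there is a partition $\mathcal Y=Z\cup\{a\}\cup H$, with $H\neq\emptyset$, and there are numbers $0<\ell_1<\ell_2$, such that $q^*/p$ equals $0$ on $Z$, $\ell_1$ at $a$, and $\ell_2$ on $H$. Fix $b\in H$. For $q\in\mathcal S$ near $q^*$,*
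$$g(q)\asymp\sum_{x\in Z}q_x\log\frac1{q_x}+\sum_{x\in H\setminus\{b\}}(q_x-q_x^*)^2. \tag{6}$$

*Proof.* See Appendix B. □

Each pair $(Z,a)$ gives at most one candidate, found from the scalar equation $D(q\|p)=\alpha$. The quadratic terms in (6) produce the factor $\log n$ in $N_n$. The boundary terms produce the additional factor $\log\log n$.

**Corollary 3.** *If $p\in\mathcal P$, then $z=0$. Every maximizer is obtained by lowering the mass of one least likely letter and rescaling the others. In particular, $s^*$ depends only on $p_{\min}$ and $\alpha$.*

*Proof.* All points of $\mathcal S$ have full support, so $Z=\emptyset$. For $\pi\in(1-e^{-\alpha},1)$, let $\ell_1<1<\ell_2$ solve
$$\pi\ell_1+(1-\pi)\ell_2=1,\qquad \pi\ell_1\log\ell_1+(1-\pi)\ell_2\log\ell_2=\alpha .$$
Put $\nu^*=1/(1-s^*)$ and $R(\pi)=\pi\ell_1^{\nu^*}+(1-\pi)\ell_2^{\nu^*}$.

At a given $\pi$, choose $\mu_1,\mu_2$ so that $\phi(\ell)=\ell^{\nu^*}-\mu_1\ell\log\ell-\mu_2\ell$ is stationary at $\ell_1$ and $\ell_2$. Differentiating $R$ and the two constraints gives $R'(\pi)=\phi(\ell_1)-\phi(\ell_2)$. This is positive, because $\phi'$ is strictly convex in $\log\ell$ and so is negative between its roots. By Appendix B, a maximizer minimizes $\sum_xq_x^{\nu^*}p_x^{1-\nu^*}$ on $\mathcal S$. Hence $p_a=p_{\min}$. □

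### D. Technical Proofs

By Stirling's formula, a type $v$ has probability
$$P_p(\gamma(\boldsymbol y)=v)\asymp w(v)e^{-nD(v\|p)},\qquad w(v)=\sqrt n\prod_x(1+nv_x)^{-1/2}. \tag{7}$$
For an integer $i$, let $A_i$ be the set of types $v\in\mathcal B$ with $i\le nD(v\|p)-n\alpha<i+1$. The upper bounds rest on the first of the following two lemmas, and the lower bounds on the second.

**Lemma 3.** *Let $(p,\alpha)$ be regular and let $0<\varepsilon\le1$. For all $i$,*
$$\sum_{v\in A_i}w(v)e^{-\varepsilon Tg(v)}\le K_\varepsilon\,n^{-1/2}N_n\exp\Big(KT\sqrt{(1+|i|)/n}\Big). \tag{8}$$
*The constants are uniform over compact subsets of $\mathcal P$.*

*Proof.* See Appendix C. □

We always use (8) with $i=(1-s^*)T+m+O(1)$. Its last factor is then at most $K_{\varepsilon'}e^{\varepsilon'|m|}$ for every fixed $\varepsilon'>0$.

**Lemma 4.** *Let $(p,\alpha)$ be regular. Let $\bar q$ be either (i) a maximizer with $z$ zeros, or (ii) any point of $\mathcal S$, if $p\in\mathcal P$. Let $0\le\tau\le k\log n$. There are $J\ge cN_n$ points $q_j\in\mathcal S$ and disjoint sets $B_j\subset\mathcal Y^n$ with the following properties, where $d_j=d_{q_j}$.*

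*(a) On $B_j$, we have $\tau\le nD(\gamma(\boldsymbol y)\|p)-n\alpha\le\tau+K_0$ and $d_j^n(\boldsymbol y)\ge ce^{\nu(q_j)\tau}p^n(\boldsymbol y)$.*

*(b) $P_p(B_j)\ge cn^{-1/2}e^{-n\alpha-\tau}$.*

*(c) The points $q_j$ and the types in $B_j$ lie within $K/\sqrt{\log n}$ of $\bar q$. In case (i), $g(q_j)\le K/\log n$.*

*In addition,*
$$P_p\big(nD(\gamma(\boldsymbol y)\|p)\ge n\alpha+\tau\big)\ge cn^{(k-3)/2}e^{-n\alpha-\tau}. \tag{9}$$
*The constants do not depend on $\bar q$ or $\tau$.*

*Proof.* See Appendix D. □

Let $\varphi$ be any randomized test based on $\boldsymbol y$. Either $P_p(\varphi=0\mid B_j)\ge1/2$ for every $j$, or $P_p(\varphi=1\mid B_j)\ge1/2$ for some $j$. By Lemma 4, at least one of the following therefore holds:
$$\begin{aligned}
P_p\big(\varphi=0,\ \boldsymbol y\in\textstyle\bigcup_jB_j\big)&\ge cn^{-1/2}e^{-n\alpha+T-\tau},\\
P_{d_j}(\varphi=1,\ \boldsymbol y\in B_j)&\ge cn^{-1/2}e^{-n\alpha+(\nu(q_j)-1)\tau}\quad\text{for some }j.
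\end{aligned} \tag{10}$$

*Proof of Theorem 1.* For the lower bound, use case (i) of Lemma 4 with $\tau=(1-s^*)T$. Then $T-\tau=s^*T$, and $(\nu(q_j)-1)\tau\ge s^*T-K$ by part (c). Both bounds in (10) are at least $c\rho_n(p)$.

We next bound the error of test (4) under $p$. Types with $D(v\|p)>\alpha+\xi_0$ have total probability at most $(n+1)^ke^{-n(\alpha+\xi_0)}$, which is negligible. For any other type $v$, put
$$m=nD(v\|p)-n\alpha-(1-s^*)T. \tag{11}$$
If the test decides $H_0$ at $v$, then $D(v\|p)\ge\alpha$ and $m>Tg(v)$. If also $m<0$, then $D(v\|p)-\alpha\le T/n$, and Lemma 1(a) gives $Tg(v)\ge-o(1)$. Thus $m\ge-1$ in all cases, and $e^{-m}\le e^{-m/2}e^{-Tg(v)/2}$. We sum (7) over the shells $A_i$ and apply (8) with $\varepsilon=1/2$. The series in $m$ converges geometrically, so
$$P_p(\delta=0)\le Ke^{-n\alpha-(1-s^*)T}n^{-1/2}N_n=K\rho_n(p).$$

Now fix an alternative $d$. Suppose first that $C(d,p)>\alpha+\xi_0$. The decision $H_1$ implies $D(v\|p)<\alpha+\xi_0$. Since $\max\{D(v\|p),D(v\|d)\}\ge C(d,p)$, it also implies $D(v\|d)>\alpha+\xi_0$, and this event has negligible probability.

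Otherwise $d=d_q$ with $D(q\|p)=\alpha+\xi$ and $0\le\xi\le\xi_0$. When the test decides $H_1$, equation (2), Lemma 1(a) and Pinsker's inequality give
$$\frac{L_q}{\nu(q)}\le(1-s(q))T+KT\|v-q\|^{1/2}-\frac n2\|v-q\|^2\le\frac T{\nu(q)}+o(1).$$
Hence $L_q\le T+1$. By (3) and Lemma 1(a),
$$P_d(\delta=1)\le Kn^{-1/2}\exp\big(-n\alpha+s^*T-n\xi+KT\sqrt\xi\big)\le K\rho_n(p),$$
because $KT\sqrt\xi-n\xi\le K^2T^2/(4n)$. □

*Proof of Theorem 2.* The claim for $b_n=0$ is (9) with $\tau=1$. In general, put $\tau_0=(1-s^*)\frac{k-2}2\log n$. If $b_n\le\tau_0$, apply (9) with $\tau=\tau_0+1$. If $b_n>\tau_0$, use case (i) of Lemma 4 with $\tau=\tau_0-K_0$. The test then decides $H_1$ throughout $B_1$, and
$$P_{d_1}(B_1)\ge cn^{-1/2}e^{-n\alpha+(\nu(q_1)-1)\tau}\ge cn^{-1/2}n^{(k-2)s^*/2}e^{-n\alpha}.$$
Both cases give the stated bound. □

*Proof of Theorem 3(a).* Constants are uniform in $p\in\mathcal K$. Since $\Xi_n\asymp\kappa$, it suffices to prove the bound $K_\varepsilon\rho_n(p)e^{\Xi_n(p)+K\varepsilon\kappa}$ for small $\varepsilon$. Note that $T+\kappa=o(n)$.

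By the implicit function theorem, $v^\circ$ and $\nu^\circ$ are smooth functions of $u\in\mathcal P$ and of the direction of $v-u$. Below, $v^\circ$ denotes the projection from the center $p$. For $v\in\mathcal B$, convexity of $D(\cdot\|p)$ along the ray gives
$$\|v-v^\circ\|\le K|D(v\|p)-\alpha|. \tag{12}$$
Define
$$Y=\|u-p\|,\qquad X(v)=n\sum_xv_x\Big(\frac{u_x}{p_x}-1\Big),\qquad W=nY^2+\frac{(T+\kappa)^2}n .$$

*Step 1: fluctuations of the training sequence.* Hoeffding's inequality gives $P(Y>\omega)\le2ke^{-2\bar n\omega^2/k^2}$. Since $\bar n/n\to\infty$, we may discard the event $\{Y>\omega\}$ for any fixed $\omega>0$. For the same reason, $\mathbb Ee^{K'nY^2}\le2$ for every fixed $K'$ and large $n$.

The variable $X(v)$ is $n/\bar n$ times a sum of $\bar n$ bounded i.i.d. variables with mean zero and variance $\chi^2(v\|p)$. For bounded $\lambda$, therefore,
$$\log\mathbb Ee^{\lambda X(v)}=\kappa\big[\lambda^2\chi^2(v\|p)/2+o(1)\big].$$
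Also $(T+\kappa)^2/n=o(1+\kappa)$. Hölder's inequality now gives, for each fixed $K'$ and all $|\lambda|\le K'$,
$$\mathbb Ee^{\lambda X(v)+K'W}\le K\exp\big(\lambda^2\kappa\chi^2(v\|p)/2+\varepsilon\kappa\big). \tag{13}$$

*Step 2: the decision boundary.* On $\{Y\le\omega\}$, Taylor's formula gives $nD(v\|u)=nD(v\|p)-X(v)+O(W)$. Moreover, $|X(v)|\le Kn\omega$ and $|\tau(v,u)|\le K(T+\kappa)$. For small $\omega$, the test therefore decides $H_1$ if $D(v\|p)<\alpha-\xi_0$, and $H_0$ if $D(v\|p)>\alpha+\xi_0$.

For $v\in\mathcal B$, we have $\tau(v,u)=\tau(v,p)+O((T+\kappa)Y)=\tau(v,p)+O(W)$. On $\mathcal B$ the test thus compares
$$nD(v\|p)-n\alpha\quad\text{with}\quad\tau(v,p)+X(v)+O(W). \tag{14}$$

*Step 3: error under $p$.* Only types in $\mathcal B$ matter. Let $m$ be as in (11). By (14), the decision $H_0$ implies $m\ge A$, where
$$A=Tg(v^\circ)+\kappa\big[\tfrac12\chi^2(v^\circ\|p)-V(v^\circ)\big]+X(v)-KW .$$
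Take $\lambda=1-\varepsilon$ if $m\ge0$, and $\lambda=1+\varepsilon$ otherwise. Then
$$e^{-m}\mathbf 1\{m\ge A\}\le e^{-\varepsilon|m|}e^{-\lambda A}.$$
We average over $\boldsymbol t$ using (13). By (12), replacing $\kappa\chi^2(v\|p)$ with $\kappa\chi^2(v^\circ\|p)$ costs $o(|m|+\kappa)$. The average is thus at most
$$K\exp\big(-\varepsilon|m|/2-(1-\varepsilon)Tg(v^\circ)+\kappa V(v^\circ)+K\varepsilon\kappa\big).$$
By the definition of $\Xi_n$,
$$-(1-\varepsilon)Tg(v^\circ)+\kappa V(v^\circ)\le-\varepsilon Tg(v^\circ)+\Xi_n+K\varepsilon\kappa .$$
By (12) and Lemma 1(a), replacing $g(v^\circ)$ with $g(v)$ costs only a factor like the last one in (8). Summing over the shells with (7) and (8) gives
$$P_p(\delta=0)\le K_\varepsilon\rho_n(p)e^{\Xi_n+K\varepsilon\kappa}.$$

*Step 4: error under $d$.* Alternatives with $C(d,p)>\alpha+\xi_0$ are handled as in Theorem 1. Let $d=d_q$ with $D(q\|p)=\alpha+\xi$ and $0\le\xi\le\xi_0$. The decision $H_1$ implies
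$$nD(v\|p)-n\alpha\le\tau(q,p)+X(q)+KW+K(T+\kappa+nY)\|v-q\|.$$
For $v\in\mathcal B$, this follows from (14) and Lipschitz continuity. For $D(v\|p)<\alpha-\xi_0$, it holds because $\omega$ is small.

In (2), the term $-nD(v\|q)\le-n\|v-q\|^2/2$ absorbs the last summand at a cost of $O(W)$. Hence
$$L_q\le\nu(q)\big[\tau(q,p)+X(q)+KW\big].$$
Apply (3) conditionally on $\boldsymbol t$, and then apply (13). With $r=\nu(q)-1$, this gives
$$P_d(\delta=1)\le Kn^{-1/2}\exp\big(-n\alpha-n\xi+r\tau(q,p)+r^2\kappa\chi^2(q\|p)/2+\varepsilon\kappa\big),$$
up to the discarded event. By (12), replacing $q$ with $q^\circ$ in $r$ and $\chi^2$ costs at most $K(T+\kappa)\xi\le n\xi$. At $q^\circ$, the two terms containing $r$ sum to
$$s(q^\circ)T+\kappa V(q^\circ)\le s^*T+\Xi_n .$$
This proves (a). □

*Proof of Theorem 3(b).* Fix $p$ in the interior of $\mathcal K$, and let $\bar q\in\mathcal S$ attain $\Xi_n(p)$. Write
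$$\nu=\nu(\bar q),\quad r=\nu-1,\quad \chi=\chi^2(\bar q\|p),\quad h=\bar q-p,\quad \theta=n/\bar n .$$
Since $\Xi_n\ge0$, we have $Tg(\bar q)\le K\kappa$.

*Step 1: the alternatives.* Use case (ii) of Lemma 4 with $\tau=T/\nu$. The function $g$ is smooth and nonnegative on the compact manifold $\mathcal S$, so $\sqrt g$ is Lipschitz there. Lemma 4(c) then gives
$$T\big(g(q_j)-g(\bar q)\big)\le K(\sqrt\kappa+1).$$
Consequently, both bounds in (10) are at least
$$c\,\rho_n(p)\exp\big(-Tg(\bar q)-K\sqrt\kappa\big). \tag{15}$$

*Step 2: moving the profile.* Define
$$p^\pm=p\pm\frac{\nu\theta}2h,\qquad d_j'=d_j+\mu\theta(q_j-d_j),\qquad \mu=\frac{(1-\varepsilon)r\nu\chi}{2\chi^2(\bar q\|d_{\bar q})}.$$
We use $p^+$ as the profile under $H_1$, and $p^-$ as the profile under $H_0$. Both lie in $\mathcal K$ for large $n$. With $s_j=s(q_j)$, a first-order expansion gives
$$\begin{aligned}
C(d_j',p^-)&\ge\alpha-\log\sum_xq_{j,x}\Big(\frac{p^-_x}{p_x}\Big)^{s_j}\Big(\frac{d'_{j,x}}{d_{j,x}}\Big)^{1-s_j}\\
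&=\alpha+\theta\big(\varepsilon r\chi/2+o(1)\big)>\alpha .
\end{aligned}$$
Thus each $d_j'$ is an alternative for $p^-$. For $\boldsymbol y\in B_j$, the same expansion and Lemma 4(c) give
$$\log\frac{(p^+)^n(\boldsymbol y)}{p^n(\boldsymbol y)}=\kappa\Big[\frac{\nu\chi}2+o(1)\Big],\qquad 
\log\frac{(d_j')^n(\boldsymbol y)}{d_j^n(\boldsymbol y)}=\kappa\Big[\frac{(1-\varepsilon)r\nu\chi}2+o(1)\Big]. \tag{16}$$

*Step 3: hiding the move.* Let $p^0=p+\frac{(r-1)\theta}2h$, so that $p^+-p^0=\theta h$ and $p^--p^0=-r\theta h$. Under $(p^0)^{\bar n}$, the two training log-likelihood ratios below have means $-\kappa[\chi/2+o(1)]$ and $-\kappa[r^2\chi/2+o(1)]$, and variances $O(\kappa)$. By Chebyshev's inequality, there is a set $G$ of training sequences, with probability at least $1/2$ under $p^0$, on which
$$\log\frac{(p^+)^{\bar n}(\boldsymbol t)}{(p^0)^{\bar n}(\boldsymbol t)}\ge-\frac{\kappa\chi}2-o(\kappa)-K\sqrt\kappa,\qquad
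\log\frac{(p^-)^{\bar n}(\boldsymbol t)}{(p^0)^{\bar n}(\boldsymbol t)}\ge-\frac{\kappa r^2\chi}2-o(\kappa)-K\sqrt\kappa. \tag{17}$$

Given a test $\delta$, let $\varphi(\boldsymbol y)=\delta(\boldsymbol y,\boldsymbol t)$, where $\boldsymbol t$ is drawn from $(p^0)^{\bar n}$ conditioned on $G$. Apply (10) to $\varphi$, and change measure using (16) and (17). The leading gains in the two cases of (10) are
$$\frac{\kappa\chi}2(\nu-1)=\kappa V(\bar q),\qquad \frac{\kappa\chi}2\big[(1-\varepsilon)r\nu-r^2\big]\ge\kappa V(\bar q)-K\varepsilon\kappa .$$
Combining these with (15), and using $K\sqrt\kappa\le\varepsilon\kappa+K^2/\varepsilon$, we obtain
$$\max\{P_e(\delta;p^+),P_e(\delta;p^-)\}\ge c_\varepsilon\rho_n(p)e^{\Xi_n(p)-K\varepsilon\kappa}.$$

Finally, parametrize $\mathcal S$ by directions from $p$. Both $s$ and $V$ are smooth in the direction and in $p$. Passing from $p$ to $p^\pm$ therefore changes $\log\rho_n$ and $\Xi_n$ by $O((T+\kappa)\theta)=o(\kappa)$. Since $\Xi_n\asymp\kappa$, rescaling $\varepsilon$ proves (b). □

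## IV. EXAMPLES

We first take $p=(0.1,0.1,0.8)$ and $\alpha=0.01$, values used in the experiments of [1]. Here $p\in\mathcal P$. Solving the scalar equations of Corollary 3 gives, after rounding,
$$q^*=(0.0604,\,0.1044,\,0.8352),\qquad s^*=0.543,\qquad V(q^*)=0.0104 .$$
The minimax error has order $n^{-1/2}(n/\log n)^{s^*/2}e^{-0.01n}$, whose power of $n$ is about $-0.228$. The test of [1] has error at least $ce^{-0.01n}$. When $\kappa=o(\log n)$, the point attaining $\Xi_n$ approaches a maximizer. In that range $\Xi_n\sim V(q^*)n^2/\bar n$.

We next let $p$ be uniform, and assume regularity. A distribution of the form in Lemma 2 with $|Z|=z$ satisfies
$$\log\frac k{k-z}<D(q\|p)<\log\frac k{k-z-1}.$$
Hence $z=\lfloor k(1-e^{-\alpha})\rfloor$. In particular, for $k=3$ and $\log(3/2)<\alpha<\log3$,
$$P_n^*(p)\asymp n^{-1/2}\Big(\frac{n}{\log n\,\log\log n}\Big)^{s^*/2}e^{-n\alpha}.$$
The iterated logarithm therefore occurs on a whole interval of separations.

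## V. CONCLUSION

We have found the exact order of the minimax error in the existence problem for a known distribution, a fixed alphabet of at least three letters, and a regular separation. On $\mathcal P$, we have also found the sharp logarithmic cost of learning the distribution from superlinear training data. This cost stays bounded exactly when the training length is at least quadratic.

We have not determined the multiplicative constant in Theorem 1, the order at the finitely many irregular separations, or the training cost outside $\mathcal P$.

## APPENDIX A
## PROOF OF LEMMA 1

(a) Let $\mathcal B'$ be defined like $\mathcal B$, with $2\xi_0$ in place of $\xi_0$. If $q/p$ were constant on the support $F$ of $q$, then $D(q\|p)=-\log p(F)$. So $\nu$ is defined throughout $\mathcal B'$.

Each $q\in\mathcal B'$ has $f_q(\nu_0)>0$ for some $\nu_0>1$, and this is an open condition on $q$. By compactness, $\nu(q)\le K$. The bound $f_q(\nu)\le(\nu-1)\log(1/p_{\min})-\nu D(q\|p)$ gives $\nu(q)\ge1+c$.

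By convexity, $f_q'(\nu(q))\ge D(q\|p)/(\nu(q)-1)\ge c$. Also $f_q'\le\log(1/p_{\min})$. Hence
$$f_q(\nu)\asymp\nu-\nu(q)\qquad\text{for }\nu\ge\nu(q). \tag{18}$$
For $v,q\in\mathcal B'$ with $\nu(v)\ge\nu(q)$, it follows that
$$c\big(\nu(v)-\nu(q)\big)\le f_q(\nu(v))-f_v(\nu(v))\le K\|v-q\|^{1/2}.$$
The last step holds because $x\log x$ is Hölder continuous of order $1/2$ on $[0,1]$. If $q\in\mathcal B$ and $v\notin\mathcal B'$, then $\|v-q\|\ge c$, and the claim is trivial.

If $D(q\|p)=\alpha+\xi$, convexity shows that the segment from $q$ to $p$ meets $\mathcal S$ within distance $2\xi/\alpha$ of $q$. This gives $s(q)\le s^*+K\sqrt\xi$.

(b) By (1), $\log(d_q/p)=\nu(q)[\log(q/p)-D(q\|p)]$ on the support of $q$, and this has mean zero under $q$. The convex function $\lambda\mapsto\log\sum_xp_x^{1-\lambda}d_{q,x}^\lambda$ is therefore stationary at $\lambda=1/\nu(q)$. Its value there is $-D(q\|p)$, so $C(d_q,p)=D(q\|p)$.

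Conversely, let $|C(d,p)-\alpha|\le\xi_0$. The Chernoff objective tends to $-\log p(\operatorname{supp}d)$ and to $0$ at the two endpoints, and neither equals $C(d,p)$. The supremum is thus attained at an interior $\lambda$. Let $q=p^{1-\lambda}d^\lambda e^{C(d,p)}$. Stationarity gives $D(q\|p)=C(d,p)$, and substitution gives $f_q(1/\lambda)=0$. Hence $d=d_q$.

(c) Identity (2) follows from the formula for $\log(d_q/p)$ above. For (3), we use the standard combination of a change of measure with the Berry–Esseen theorem, as in [15, Lemma 47]. Since $d_q^n/q^n=e^{-nD(q\|p)+s(q)L_q}$,
$$P_{d_q}(L_q\le x)\le e^{-nD(q\|p)+s(q)x}\sum_{i\ge0}e^{-s(q)i}P_q(x-i-1<L_q\le x-i).$$
The variance and third absolute moment of $\log(q/p)$ under $q$ are continuous on $\mathcal B$, and the variance is positive. By Berry–Esseen, each probability in the sum is at most $K/\sqrt n$. Since $s(q)\ge c$, inequality (3) follows. □

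## APPENDIX B
## PROOF OF LEMMA 2

Few-level extremizers of this kind are familiar from entropy inequalities; see [16] for the uniform case. We also need the growth rate around them.

Put $\nu^*=1/(1-s^*)$ and $\ell=q/p$. By (18), for $q\in\mathcal S$,
$$g(q)\asymp\sum_xp_x\ell_x^{\nu^*}-e^{\nu^*\alpha}. \tag{19}$$
A maximizer $q^*$ therefore minimizes $\sum_xp_x\ell_x^{\nu^*}$ subject to $\sum_xp_x\ell_x=1$ and $\sum_xp_x\ell_x\log\ell_x=\alpha$.

On the support of $q^*$ the ratio $\ell$ is not constant, so the gradients of the two constraints are independent. There are thus multipliers $\mu_1,\mu_2$ such that every positive value of $\ell$ is a stationary point of
$$\phi(\ell)=\ell^{\nu^*}-\mu_1\ell\log\ell-\mu_2\ell .$$
Since $\phi'$ is strictly convex in $\log\ell$, it has at most two roots. It therefore has exactly two, $\ell_1<\ell_2$. This forces $\mu_1>0$ and $\phi''(\ell_1)<0<\phi''(\ell_2)$.

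Suppose that two letters had ratio $\ell_1$. Transferring mass between them is tangent to both constraints, and the Hessian of the Lagrangian is negative in that direction. This contradicts the second-order necessary condition. Hence $q^*$ has the stated form.

Now let $q=q^*+h\in\mathcal S$ with $h$ small, and put
$$\Delta=\sum_{x\in Z}q_x\log\frac1{q_x}+\sum_{x\in H}h_x^2 .$$
The two constraints give
$$h_a+\sum_{x\in H}h_x=O(\Delta),\qquad h_a\log\ell_1+\sum_{x\in H}h_x\log\ell_2=O(\Delta+h_a^2).$$
Since $\ell_1\ne\ell_2$, we obtain $h_a=O(\Delta)$ and $\sum_{x\in H}h_x=O(\Delta)$.

On $\mathcal S$, the right side of (19) equals $\sum_xp_x[\phi(\ell_x)-\phi(\ell^*_x)]$, where $\ell^*=q^*/p$. Near zero, $\phi(\ell)\asymp\ell\log(1/\ell)$. Near $\ell_2$, we have $\phi(\ell)-\phi(\ell_2)\asymp(\ell-\ell_2)^2$. The letter $a$ contributes only $O(\Delta^2)$. Hence $g(q)\asymp\Delta$.

Since $h_b=-\sum_{x\in H\setminus\{b\}}h_x+O(\Delta)$, we may drop $h_b^2$ from $\Delta$, which proves (6). In particular, every maximizer is isolated, so there are finitely many. □

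## APPENDIX C
## PROOF OF LEMMA 3

We first build a cover of $\mathcal S$, which is also used in Appendix D. For each $q\in\mathcal S$, choose letters $a,b$ in its support with $q_a/p_a<q_b/p_b$. If $q$ is a maximizer, use the letters of Lemma 2. Choose a ball $U$ around $q$ in the simplex, so small that the following hold on the closed ball $2U$ of twice the radius.

- The coordinates $v_a$ and $v_b$ are bounded below, and moving mass from $a$ to $b$ increases $D(v\|p)$ at a rate in $[c,K]$.
- If $q$ is a maximizer, then (6) holds, the coordinates in $H$ are bounded below, and those in $Z$ are at most $1/e$.
- If $q$ is not a maximizer, then $2U$ contains no maximizer.

Finitely many such balls cover $\mathcal S$. After decreasing $\xi_0$, they cover $\mathcal B$, and each $v\in\mathcal B\cap U$ reaches a point $\hat v\in\mathcal S\cap2U$ by moving mass between $a$ and $b$.

For $v\in A_i\cap U$ we have $\|v-\hat v\|\le K(1+|i|)/n$. By Lemma 1(a), replacing $g(v)$ with $g(\hat v)$ costs at most the last factor in (8). Once the counts $m_x=nv_x$ are fixed for $x\ne a,b$, at most $K$ types lie in $A_i\cap U$. Each of them has
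$$w(v)\le Kn^{-1/2}\prod_{x\ne a,b}(1+m_x)^{-1/2}.$$

If $U$ is not centered at a maximizer, then $g(\hat v)\ge c$. Its contribution is at most $Kn^{-1/2}n^{(k-2)/2}e^{-c\varepsilon T}=o(n^{-1/2}N_n)$.

If $U$ is centered at a maximizer, then (6) bounds the sum by a product over the letters $x\ne a,b$. A letter in $H\setminus\{b\}$ contributes at most
$$Kn^{-1/2}\sum_me^{-c\varepsilon T(m/n-q_x^*)^2}\le K_\varepsilon\sqrt{n/T}.$$
A letter in $Z$ contributes at most
$$\sum_{m\le n/e}(1+m)^{-1/2}e^{-c\varepsilon T(m/n)\log(n/m)}\le K_\varepsilon\sqrt{\frac n{T\log T}}.$$
To see the last bound, use $\log(n/m)\ge\frac12\log T$ for $m\le n/\sqrt T$. The remaining terms sum to at most $K\sqrt n\,e^{-c\varepsilon\sqrt T}$. There are $k-2$ factors in all, $|Z|\ge z$, and $T\asymp\log n$. Their product is therefore at most $K_\varepsilon N_n$, which proves (8).

It remains to check uniformity near a point $p_0\in\mathcal P$. The same cover serves all $p$ near $p_0$. On a ball centered at a maximizer for $p_0$, use $(q_x)_{x\ne a,b}$ as coordinates on $\mathcal S$. By (6), the Hessian of $g$ is positive definite at that maximizer. Since $s$ is smooth in these coordinates and in $p$, the Hessian remains uniformly positive definite on a small ball for $p$ near $p_0$.

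As $g\ge0$, it then dominates $c$ times the squared distance to its minimizer on that ball. The Gaussian sums above do not depend on where this minimizer lies. On the other balls, $g\ge c$ persists by continuity. A compactness argument completes the proof. □

## APPENDIX D
## PROOF OF LEMMA 4

Take a ball $U$ of the cover that contains $\bar q$, together with its letters $a,b$. In case (i), take the ball centered at $\bar q$. Let $Z$ be the zero set of $\bar q$, and put $\eta=1/(\log n\log\log n)$. We restrict the counts of the letters $x\ne a,b$ as follows.

- For $x\in Z$, use the range $[n\eta,2n\eta]$, divided into blocks of $\lceil\sqrt{n\eta}\rceil$ consecutive integers.
- For $x\notin Z$, use the range $[n\bar q_x,\ n\bar q_x+n/\sqrt{\log n}]$, divided into blocks of $\lceil\sqrt n\rceil$ consecutive integers.

Discard incomplete blocks, and call a product of blocks a *cell*. The number of cells is
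$$J\asymp(n\eta)^{z/2}(n/\log n)^{(k-2-z)/2}=N_n .$$

Fix a count vector in a cell. Moving one sample from $a$ to $b$ increases $nD(\cdot\|p)$ by an amount in $[c,K]$. We can therefore divide the remaining samples between $a$ and $b$ to obtain a type $v\in2U$ with
$$\tau\le nD(v\|p)-n\alpha\le\tau+K_0 .$$
Let $B_j$ consist of all sequences whose types arise in this way from the $j$th cell. These sets are disjoint. A cell has $\asymp(n\eta)^{z/2}n^{(k-2-z)/2}$ count vectors, and each resulting type has
$$w(v)\asymp n^{-1/2}(n\eta)^{-z/2}n^{-(k-2-z)/2}.$$
Part (b) now follows from (7).

Choose one count vector in the $j$th cell, and let $q_j$ be the point of $\mathcal S\cap2U$ with the corresponding coordinates outside $\{a,b\}$. Part (c) follows from the chosen ranges, from $\eta\log(1/\eta)\asymp1/\log n$, and from (6).

For a type $v$ in $B_j$ and $x\ne a,b$, the block lengths give $(v_x-q_{j,x})^2/q_{j,x}=O(1/n)$. Changing these coordinates from those of $q_j$ to those of $v$, and compensating at $b$, changes $D(\cdot\|p)$ by
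$$O\big(n^{-1/2}+\sqrt{\eta/n}\,\log(1/\eta)\big)=O(n^{-1/2}).$$
Also $D(v\|p)-\alpha=O((\log n)/n)$. The lower bound on the rate of change between $a$ and $b$ then shows that these two coordinates differ from those of $q_j$ by $O(n^{-1/2})$. Hence $nD(v\|q_j)\le n\chi^2(v\|q_j)\le K$. Identity (2) gives $L_{q_j}\ge\nu(q_j)\tau-K$ on $B_j$, which proves (a).

For (9), instead let each count with $x\ne a,b$ range over $[n(\bar q_x+\eta_0),\,n(\bar q_x+2\eta_0)]$, for a small fixed $\eta_0>0$. The same completion gives $\asymp n^{k-2}$ types in the shell. Each has $w(v)\asymp n^{-(k-1)/2}$, and (7) yields (9). □
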